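# Exact Inference for Relational Continuous Models is Gaussian or #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Continuous Models (RCMs) build large joint densities from a few potentials. Exact lifted inference is available when the potentials are Gaussian, and Choi, Amir and Hill asked whether other potentials would also do. This paper answers the question for every finite set of bounded, positive, locally Lipschitz potentials, of any arity, over real, vector-valued or discrete variables. There are only two cases. In the first, the potentials are Gaussian in suitable features of the variables, and inference reduces in polynomial time to one-variable integrals. In the second, computing the partition function of a given model to a given number of bits is #P-hard. The first case holds exactly when variable elimination keeps the arity of the potentials bounded. It also holds exactly when counting logic with boundedly many variables determines the partition function. Thus, the closure condition that was introduced to make one algorithm work is necessary for every efficient exact algorithm, unless FP = #P.

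## 1 Introduction

Models of sensor networks, robot maps and financial markets contain many continuous variables, but only a few kinds of relations among them. Relational languages describe such a model by stating each potential once. Lifted inference uses the repetition to save computation (Poole, 2003).

For continuous variables, the obstacle to exact inference is the growth of potentials. Integrating out a market index that is linked to $n$ banks leaves a function of $n$ revenues. Choi, Amir and Hill (2010) give an exact lifted algorithm for potentials that are (I) analytically integrable, (II) closed under products, and (III) closed under marginalization, so that this function is again a product of pairwise potentials. They verify the conditions for Gaussians. They leave open whether anything else satisfies them, and they name non-Gaussian and hybrid models as the next targets.

Behind that question lies a larger one. A potential that violates Condition (III) defeats one algorithm, but it might admit another. On finite domains, dichotomy theorems say which potentials admit any efficient exact algorithm (Bulatov & Grohe, 2005; Cai et al., 2016). For positive potentials, the answer is only those that are products of unary functions. Gaussians show that the answer is different on continuous domains. The finite proofs also fail there, since they interpolate over finitely many weights or eigenvalues.

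Here, we prove the continuous dichotomy: apart from a change of variables, the Gaussian case is the only tractable one. Our main insight is that a single marginal with a three-way interaction already makes inference #P-hard. The difference of two nearly identical partition functions cancels everything except that interaction, and what remains counts independent sets. No interpolation is needed. A separate analytic argument shows that all non-Gaussian potentials produce such a marginal.

Section 2 defines the models, and Section 3 states the dichotomy. Section 4 treats Gaussian potentials, and Section 5 treats all others. Section 6 gives examples, Section 7 discusses related work, and Section 8 concludes. The longer technical proofs are in Section 9.

## 2 Relational Continuous Models over a Fixed Language

Each random variable has one of finitely many *types*. A type has a Borel domain $\Omega\subseteq\mathbb R^p$ and a *prior* $\mu$, which is a probability measure giving positive mass to every nonempty relatively open subset of $\Omega$. Finite domains are allowed. We fix a base point $o$ in each domain, and we leave types out of the notation.

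A *potential* is a bounded, non-negative, measurable function of finitely many typed variables. We scale it to be at most 1. A *language* $\mathcal F$ is a finite set of potentials, together with the priors. It is *regular* if its potentials are strictly positive and locally Lipschitz.

A *model* $M$ has a finite set of variables and a list of *factors*. Each factor applies a potential of $\mathcal F$ to distinct variables of the right types. Equivalently, $M$ is the grounding of a fixed RCM with one parfactor for each potential, where input tables list the tuples to which the parfactors apply. The size $|M|$ counts variables and factors. The partition function is

$$Z(M)=\int\prod_{f\in M} f\ \prod_v d\mu(x_v).$$

The problem $\mathrm{INFER}(\mathcal F)$ is to compute $Z(M)$ within $2^{-N}$, given $M$ and $N$ in unary. It is *#P-hard* if every #P function is computable in polynomial time from any oracle for such approximations.

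For a regular language, restricting all variables to neighborhoods of the base points gives

$$c^{|M|}\le Z(M)\le 1 \tag{1}$$

for a constant $c>0$. Adding the factors one at a time writes $Z(M)$ as a product of posterior expectations of single factors. Thus, hardness carries over to such expectations.

**Definition 1 (*Closed Language*)** A regular language is *$k$-closed* if integrating one variable out of any product of factors gives a product of positive functions of at most $k$ variables each. ∎

When priors are regarded as unary factors, Conditions (II) and (III) imply 2-closure. Definition 1 asks for less, because it does not restrict the new functions.

The *factor graph* of $M$ has an element for each variable and each factor. Variables are labeled by type, factors by potential, and edges by argument position. Let $C^k$ be first-order logic with counting quantifiers and $k$ variables.

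**Definition 2 (*Invariant Language*)** A language is *$C^k$-invariant* if models whose factor graphs satisfy the same $C^k$ sentences have the same partition function. ∎

The logic $C^2$ captures the color passing that lifted belief propagation uses to group variables (Kersting et al., 2009). Larger values of $k$ capture the analogous grouping of tuples (Cai et al., 1992).

For a bounded positive function $w$, let $\mu_w$ be the probability measure proportional to $w\mu$.

**Definition 3 (*Gaussian Language*)** A regular language is *Gaussian* if each type has a continuous *feature map* $S:\Omega\to\mathbb R^q$, with $q\ge0$, such that the following hold.

(G1) Every potential has the form
$$\phi(x_1,\dots,x_r)=c_\phi\prod_i a_{\phi,i}(x_i)\cdot\exp\Big(\sum_{i<j}S(x_i)^{\top}J_{\phi,ij}\,S(x_j)\Big),$$
where the $a_{\phi,i}:\Omega\to(0,1]$ are continuous.

(G2) The law of $S$ under $\mu_w$ is non-degenerate normal for every finite product $w$ of the functions $a_{\phi,i}$ of that type. Repetitions and the empty product are allowed. ∎

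If $S$ is injective, (G2) makes each $\log a_{\phi,i}$ a quadratic polynomial in $S$. The models are then ordinary Gaussian models in the coordinates $S(x)$, as in the nonparanormal family (Liu et al., 2009). If $q=0$, variables of that type interact with nothing.

## 3 Overview of the Dichotomy

**Theorem 1** *For a regular language $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ is Gaussian.*

*(b) $\mathcal F$ is 2-closed.*

*(c) $\mathcal F$ is $k$-closed for some $k$.*

*(d) $\mathcal F$ is $C^k$-invariant for some $k$.*

*If they hold, $\mathrm{INFER}(\mathcal F)$ is solvable in polynomial time, given polynomially many bits of the constants $c_\phi,J_{\phi,ij}$ and of the one-variable integrals*
$$\int w\,d\mu,\qquad \int wS\,d\mu,\qquad \int wSS^\top d\mu, \tag{2}$$
*where $w$ is a product of at most $|M|$ functions $a_{\phi,i}$. If they fail, $\mathrm{INFER}(\mathcal F)$ is #P-hard, even when every variable occurs in a bounded number of factors.*

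Access to (2) plays the role of Condition (I). These integrals have closed forms for the usual Gaussian potentials. In general, there are only polynomially many of them at each input size, so they can be supplied as advice. Thus, unless all #P functions have polynomial-size circuits, $\mathrm{INFER}(\mathcal F)$ has polynomial-size circuits if and only if $\mathcal F$ is Gaussian. The equivalence of (a)–(d) is unconditional.

Section 4.1 gives the algorithm and shows that (a) implies (b) and (d). Clearly (b) implies (c). Section 4.2 shows that (c) implies (a). Section 5 shows that the failure of (b) implies both #P-hardness and the failure of (d). Together, these prove Theorem 1.

## 4 Inference with Gaussian Languages

### 4.1 Elimination in Polynomial Time

This direction rests on classical Gaussian integration.

**Theorem 2** *A Gaussian language is 2-closed and $C^3$-invariant, and it has the algorithm stated in Theorem 1.*

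**Proof** Eliminating $x$ requires an integral of the form $\int w(x)\exp(S(x)^\top\sum_jJ_jS(y_j))\,d\mu(x)$. By (G2), this is the exponential of a quadratic polynomial in the $S(y_j)$. All other terms are pairwise by (G1). Thus, the language is 2-closed.

Let $w_v$ be the product of the functions $a_{\phi,i}$ that a model attaches to the variable $v$. The image of $w_v\mu$ under $S$ has a density $\exp(\kappa_v+h_v^\top s-\frac12s^\top\Pi_vs)$, whose parameters are determined by (2). Stack the features of all variables in $s\in\mathbb R^\delta$, and stack the $h_v$ in $h$. Write the sum of all bilinear terms as $\frac12s^\top Js$ with $J$ symmetric, and put $\Lambda=\mathrm{diag}(\Pi_v)-J$. Since $Z(M)$ is finite, $\Lambda$ is positive definite, and

$$Z(M)=\Big(\prod_{\text{factors}}c_\phi\Big)\,e^{\sum_v\kappa_v}\,(2\pi)^{\delta/2}(\det\Lambda)^{-1/2}\exp\big(\tfrac12h^\top\Lambda^{-1}h\big). \tag{3}$$

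We check the precision needed. By (1), the posterior law $\mathcal N(\Lambda^{-1}h,\Lambda^{-1})$ of $s$ is at most $c^{-|M|}$ times its prior law. Its second moments and its density are therefore at most $2^{O(|M|)}$. This bounds $\|\Lambda^{-1}\|$, $\|\Lambda^{-1}h\|$ and $\det\Lambda$ by $2^{O(|M|)}$, and hence $\|\Lambda\|$ and $\|h\|$ by $2^{O(|M|^2)}$. The same reasoning applies to each $w_v\mu$. Thus, polynomially many bits suffice to evaluate the logarithm of (3).

Finally, the block $\Lambda_{uv}$ depends only on the types of $u$ and $v$, on whether they coincide, and on how many factors of each kind contain them in each position. So it is determined by the $C^3$ formulas true of $(u,v)$. The same holds for $\kappa_v$ and $h_v$, and by induction for $(\Lambda^j)_{uv}$. Thus, the $C^3$ sentences true in $M$ determine $\sum_v\kappa_v$, the number of factors of each kind, and all of $\operatorname{tr}\Lambda^j$ and $h^\top\Lambda^jh$. These determine (3), by Newton's identities and the Cayley–Hamilton theorem. ∎

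### 4.2 Closure Forces Gaussian Potentials

A *slice* is a one-variable function obtained by fixing all other arguments of a potential. Two slices are *parallel* if they come from the same potential and the same argument position. For a given type, let $\mathcal U$ be the real span of the functions $\log(f/g)$, where $f$ and $g$ are parallel slices.

**Lemma 3** *Suppose that a regular language is $k$-closed, and let $w$ be a finite product of slices. Then every $U\in\mathcal U$ is normal, possibly constant, under $\mu_w$.*

Section 9 contains the proof. It extends the closure identities from integer numbers of neighbors to real numbers of neighbors.

**Theorem 4** *A regular $k$-closed language is Gaussian, with $q\le p$ for each type.*

**Proof** Take $U_1,\dots,U_q\in\mathcal U$ that are linearly independent modulo constants, and put $S=(U_j-U_j(o))_{j\le q}$. A non-constant continuous function is not constant almost everywhere. Thus, by Lemma 3, $S$ is non-degenerate normal under every $\mu_w$.

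The map $S$ is locally Lipschitz, so its image has Hausdorff dimension at most $p$. Hence $q\le p$. Take $q$ maximal. Then $U-U(o)$ is a linear function of $S$ for every $U\in\mathcal U$.

Expand a potential as

$$\log\phi=\sum_{I\subseteq\{1,\dots,r\}}h_I,\qquad h_I(x_I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\log\phi(x_{I'},o), \tag{4}$$

where arguments outside $I'$ are set to $o$. Let $|I|\ge2$ and $i\in I$. As a function of $x_i$, the term $h_I$ has the form $U-U(o)$ with $U\in\mathcal U$. Thus, $h_I$ is a multilinear form in the vectors $S(x_i)$, $i\in I$. It follows that

$$\phi=c_\phi\prod_ia_i(x_i)\cdot\exp P\big(S(x_1),\dots,S(x_r)\big),$$

where the $a_i$ are the slices through the base points and $P$ is a polynomial with square-free monomials. Lemma 3 gives (G2).

It remains to show that $\deg P\le2$. Since $\phi\le1$, we have $c_\phi\prod_i a_i\le e^{-P}$. Take conditional expectations given the features, under the product of the priors. By (G2), each $\mathbb E[a_i\mid S]$ is a constant times a ratio of normal densities. Thus, $P$ is bounded above everywhere by a quadratic polynomial.

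Suppose that $\deg P\ge3$. The top homogeneous part of $P$ is nonzero and has mean zero under a standard normal law, so it is positive somewhere. Along the ray through that point, $P$ grows faster than any quadratic. This is a contradiction. ∎

## 5 Inference with Non-Gaussian Languages

### 5.1 Conditions for Hardness

Let $F$ be a potential of arity $d\ge3$. In this section, $F$ only needs to be measurable. Take three pairs of values $u_i=(u_{i0},u_{i1})$ for its first three arguments, and a tuple $z=(z_4,\dots,z_d)$ for the others. For $b\in\{0,1\}$, put

$$\Gamma_b[F](u_1,u_2,u_3,z)=\prod_{\substack{a\in\{0,1\}^3\\ a_1+a_2+a_3\equiv b\ (\mathrm{mod}\ 2)}}F(u_{1a_1},u_{2a_2},u_{3a_3},z).$$

Swapping the two entries of any one pair exchanges $\Gamma_0$ and $\Gamma_1$. We say that $F$ has a *three-way interaction* if $\Gamma_0[F]\ne\Gamma_1[F]$ on a set of positive measure.

The $i$th *Gram kernel* of $F$ is

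$$T_i(x,x')=\int F(x,y)\,F(x',y)\,d\mu^{d-1}(y),$$

where $x$ and $x'$ are placed in position $i$. We call $F$ *irreducible* if no $T_i$ vanishes almost everywhere on a set $A\times A^c$ with $0<\mu(A)<1$. Every positive potential is irreducible.

**Theorem 5** *If $F$ is irreducible and has a three-way interaction, then $\mathrm{INFER}(\{F\})$ is #P-hard, even when each variable occurs in at most 128 factors.*

This gives the hardness in Theorem 1. Suppose that a regular language is not 2-closed. Eliminating one variable from some product of factors then gives a positive continuous function $F$ that is not pairwise. Some term $h_I$ with $|I|\ge3$ in the expansion (4) of $\log F$ is nonzero. Hence, after reordering the arguments, the mixed difference of $\log F$ in the first three is nonzero somewhere. By continuity, $F$ has a three-way interaction. Each factor $F$ can be replaced by the fixed product that defines it, with a fresh hidden variable.

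Sections 5.2–5.4 prove Theorem 5. All constants in them depend only on $F$ and the priors.

### 5.2 Weakening an Interaction

Regard each $T_i$ as an integral operator. For an integer $t\ge2$, let

$$F_t=(T_1^t\otimes\cdots\otimes T_d^t)\,F.$$

This function is a marginal of $1+2dt$ factors $F$. Each of its arguments occurs in one of these factors, and each hidden variable occurs in two.

As $t$ grows, $F_t$ approaches a product of unary functions. The next lemma says that the three-way interaction survives, with a leading term of finite rank.

**Lemma 6** *There are constants $\lambda,\rho>0$ and $0<\theta<1$ such that, in $L^\infty$,*
$$\lambda^{-4t}\,\Gamma_b[F_t]=E+O(\theta^t),\qquad \rho^{-t}\big(\Gamma_0[F_t]-\Gamma_1[F_t]\big)=D+O(\theta^t).$$
*Here $E$ is a positive multiple of $\prod_{i\le3}e_i(u_{i0})^2e_i(u_{i1})^2\prod_{i>3}e_i(z_i)^4$, where each $e_i$ is bounded and positive almost everywhere. The function $D$ is nonzero, changes sign when any one pair is swapped, and is a finite sum of products of bounded one-variable functions.*

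Section 9 contains the proof.

Let $\nu_i$ be the probability measure proportional to $e_i^{32}\mu$ for $i\le3$, and to $e_i^{128}\mu$ for $i>3$. Put $K=D/E$. By Lemma 6, $K$ is a nonzero tensor

$$K\in\mathcal H_1\otimes\mathcal H_2\otimes\mathcal H_3\otimes\mathcal H_4,$$

where $\mathcal H_i\subseteq L^2(\nu_i\otimes\nu_i)$ for $i\le3$ and $\mathcal H_4\subseteq L^2(\nu_4\otimes\cdots\otimes\nu_d)$ are finite-dimensional real spaces. If $d=3$, then $\mathcal H_4=\mathbb R$.

### 5.3 Twisted Models

A *frame* $H$ has $n$ nodes and four perfect matchings, whose edges have colors 1, 2, 3 and 4. Parallel edges are allowed. Edges of colors 1–3 are called *wires*, and they must form a connected graph. Place a copy of $K$ at each node, and contract along each edge of color $i$ with the inner product of $\mathcal H_i$. Call the resulting number $\mathrm{val}(H)$.

Let $R$ give a relation $R_v\subseteq\{0,1\}^3$ at each node. Let $\#(H,R)$ count the assignments of bits to wires that satisfy all the relations.

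We build models from $H$, $R$ and $t$. Each wire $e$ gets two pairs of variables, $u^{e,0}$ and $u^{e,1}$. Each edge $e$ of color 4 gets a tuple $z^e$. Let $v(i)$ be the edge of color $i$ at the node $v$. For $s\in\{0,1\}^3$, a superscript $v,s$ means evaluation at

$$\big(u^{v(1),s_1},\ u^{v(2),s_2},\ u^{v(3),s_3},\ z^{v(4)}\big).$$

Writing $\Gamma_b$ for $\Gamma_b[F_t]$, define

$$\Phi_{v,b}=\prod_{s\in R_v}\big(\Gamma_b^{v,s}\big)^2\prod_{s\notin R_v}\Gamma_0^{v,s}\,\Gamma_1^{v,s}.$$

For a set $X$ of nodes, the model $M_X$ uses $\Phi_{v,1}$ at the nodes of $X$ and $\Phi_{v,0}$ elsewhere. Each copy of $F_t$ has its own hidden variables. Put $M^+=M_\emptyset$ and $M^-=M_{\{v_0\}}$, where $v_0$ is any node.

These models have size $O(nt)$. Whatever $R$ is, a wire variable occurs in 32 factors, and a variable of color 4 occurs in 128.

**Lemma 7** *There are constants $\eta,\gamma,C>0$ such that, for all $H$, $R$ and $t\ge2$,*
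$$\Big|\,\eta^{-nt}\big(Z(M^+)-Z(M^-)\big)-2\gamma^n\,\mathrm{val}(H)\,\#(H,R)\Big|\le C^n\theta^t.$$

**Proof** Let a wire $e$ join $v$ and $v'$. Swap the entries within $u^{e,0}$ and within $u^{e,1}$. This exchanges $\Phi_{v,0}$ with $\Phi_{v,1}$, does the same at $v'$, and affects no other node. Thus, $M_X$ is isomorphic to $M_{X\triangle\{v,v'\}}$. The wires form a connected graph, so $Z(M_X)$ depends only on the parity of $|X|$. Hence

$$\int\prod_v(\Phi_{v,0}-\Phi_{v,1})=\sum_X(-1)^{|X|}Z(M_X)=2^{n-1}\big(Z(M^+)-Z(M^-)\big). \tag{5}$$

By telescoping, $\Phi_{v,0}-\Phi_{v,1}$ is a sum of two terms for each $s\in R_v$. Each term is $\Gamma_0^{v,s}-\Gamma_1^{v,s}$ times fifteen factors $\Gamma$. With $\eta=\rho\lambda^{60}$, Lemma 6 gives

$$\eta^{-t}(\Phi_{v,0}-\Phi_{v,1})=2\prod_{s\in\{0,1\}^3}(E^{v,s})^2\cdot\sum_{s\in R_v}K^{v,s}+O(\theta^t).$$

The main term is bounded by a constant, since $E^2K=ED$. Multiplying over all nodes therefore causes an error of at most $C^n\theta^t$, for a suitable $C$.

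In $\prod_{v,s}(E^{v,s})^2$, each wire variable appears through $e_i^{32}$, and each variable of color 4 through $e_i^{128}$. There are $n/2$ edges of each color. So this product, times the priors, equals $\gamma^n$ times the product of the measures $\nu_i$, for a constant $\gamma>0$.

It remains to integrate $\prod_v\sum_{s\in R_v}K^{v,s}$ against the $\nu_i$. Expand it by choosing a triple in $R_v$ at each node. Suppose that the two ends of some wire choose different bits. Then a pair on that wire occurs in exactly one factor $K$. That factor is odd under swapping the pair, so the term integrates to zero.

The remaining terms correspond to the satisfying assignments, and each integrates to $\mathrm{val}(H)$. Dividing (5) by $2^{n-1}\eta^{nt}$ finishes the proof. ∎

### 5.4 Counting with Four Partition Functions

The tensor $K$ has entries of both signs, so $\mathrm{val}(H)$ may vanish. The next lemma avoids this for every nonzero $K$.

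**Lemma 8** *There is a constant $c_0>0$ and a polynomial-time algorithm that turns a connected bipartite graph $G$ with $l\ge1$ edges into a frame $H$ with $n=O(l)$ nodes, and relations $R$, such that:*

1. *$\mathrm{val}(H)\ge c_0^n$;*
2. *$\#(H,R)$ is the number of independent sets of $G$;*
3. *$G$ is a minor of the graph of wires.*

Section 9 contains the proof.

**Proof of Theorem 5** Counting independent sets in bipartite graphs is #P-complete (Provan & Ball, 1983). The count is multiplicative over components, so let $G$ be connected with at least one edge. Take $H$ and $R$ from Lemma 8. Let $R^*$ allow every triple at every node, so that $\#(H,R^*)=2^{3n/2}$.

Let $\Delta$ and $\Delta^*$ be the values of $Z(M^+)-Z(M^-)$ for $R$ and $R^*$, computed from four oracle calls. Choose $t=C_1n$ and precision $N=C_2nt$, with sufficiently large integer constants $C_1$ and $C_2$. By Lemmas 7 and 8,

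$$\Delta=\omega\,\big(\#(H,R)+\varepsilon\big),\qquad \Delta^*=\omega\,\big(2^{3n/2}+\varepsilon^*\big),$$

where $\omega=2\eta^{nt}\gamma^n\,\mathrm{val}(H)>0$ and $|\varepsilon|,|\varepsilon^*|\le1/10$.

Since $\#(H,R)\le2^{3n/2}$, the number $2^{3n/2}\Delta/\Delta^*$ is within $2/9$ of $\#(H,R)$. Rounding gives the count. ∎

The unknown factor $\omega$ cancels. Thus, the reduction needs only finitely many integer constants that depend on $F$, and it never evaluates a potential.

### 5.5 An Unconditional Limit on Lifting

**Theorem 9** *A regular language that is not 2-closed is not $C^k$-invariant for any $k$.*

**Proof** Take $F$ as in Section 5.1. Apply Lemma 8 to the complete bipartite graph with $2k$ vertices on each side, and expand the models $M_X$ into the original language. By Lemma 7, $Z(M^+)\ne Z(M^-)$ for large $t$.

By (Hella, 1996), it suffices to show that Duplicator wins the bijective $k$-pebble game on the two factor graphs. In each round, Spoiler lifts a pair of pebbles and Duplicator names a bijection. Spoiler then places the pair on an element and its image. Duplicator must keep the pebbled correspondence a partial isomorphism.

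The graph of wires has treewidth at least $2k$. By (Seymour & Thomas, 1993), for each set $Y$ of at most $2k$ nodes we can choose a component $\beta(Y)$ of this graph minus $Y$, so that $Y\subseteq Y'$ implies $\beta(Y')\subseteq\beta(Y)$.

Put all the $M_X$ on a common set of elements. An edge of $H$ owns its variables. A node owns the factors and hidden variables of its 64 copies of $F_t$. Changing $X$ at $v$ changes only how the elements owned by $v$ are attached. Swapping along a path of wires from $v$ to $v'$ gives an isomorphism between $M_{\{v\}}$ and $M_{\{v'\}}$. It preserves owners, and it moves only elements owned by the nodes and edges of the path.

A pebble *blocks* its owner if that is a node, and both ends of its owner otherwise. Let $Y$ be the set of blocked nodes. Duplicator maintains a node $v\in\beta(Y)$ and an owner-preserving isomorphism $\psi:M_{\{v\}}\to M^-$ that matches the pebbles. Since $v$ is not blocked, the pebbles define a partial isomorphism from $M^+$ to $M^-$. Lifting a pebble preserves this invariant.

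Now consider each possible owner $g$ of the next pebbled element, and let $Y_g\supseteq Y$ be the blocked set that would result. Choose a path inside $\beta(Y)$ from $v$ to a node $v_g\in\beta(Y_g)$. Composing $\psi$ with the swaps along this path gives an isomorphism $\psi_g:M_{\{v_g\}}\to M^-$ that still matches the existing pebbles.

Duplicator names the bijection that equals $\psi_g$ on the elements owned by $g$. After Spoiler's move, the corresponding pair $(v_g,\psi_g)$ restores the invariant. ∎

## 6 Examples

We begin with potentials of a difference, which is the form used by Choi et al. (2010).

**Corollary 10** *Let there be one type, with $\Omega=\mathbb R$. Let $g$ be bounded, positive, locally Lipschitz and non-constant. The language $\{g(x-y)\}$ is Gaussian exactly when the prior is normal and $g(t)=c\exp(-(t-m)^2/2\sigma^2)$. In every other case, inference is #P-hard.*

**Proof** Sufficiency follows with $S(x)=x$. Conversely, let the language be Gaussian, and put $h=\log g$. The proof of Theorem 4, with $o=0$, gives $q\le1$ and

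$$h(x-y)-h(x)-h(-y)+h(0)=J\,S(x)S(y).$$

If the right side vanishes, then $h$ is affine and bounded above, hence constant. Thus, $q=1$ and $J\ne0$.

Integrate the identity against a smooth, compactly supported function $\chi(y)$. A choice with $\int\chi=0$ and $\int\chi S\ne0$ shows that $S$ is smooth. A choice with $\int\chi=1$ then shows that $h$ is smooth.

Differentiating gives $-h''(x-y)=JS'(x)S'(y)$. Setting $x=y$ shows that $S'$ is constant. So $h$ is quadratic, and it is concave because $g$ is bounded. The prior is normal by (G2). ∎

Thus, each fixed Laplace, Huber, logistic or Student potential is #P-hard. The corollary also applies to integration against Lebesgue measure. If $g$ is integrable, take $\mu\propto g(x)\,dx$, which is the factor left by a neighbor observed at 0. Conditions (II) and (III) then force $g$ to be one of the potentials in Lemma 6 of Choi et al. (2010).

The next corollary concerns hybrid models.

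**Corollary 11** *Suppose that a regular language has a potential $\phi(x,y_1,\dots,y_j)$ that is not of the form $a(x)\,b(y_1,\dots,y_j)$, where $x$ has a countable or compact domain. Then inference is #P-hard.*

**Proof** A continuous image of such a domain cannot carry a non-degenerate normal law in positive dimension. So a Gaussian language has $q=0$ for this type, and (G1) splits off $x$. ∎

Theorem 5 also covers hard constraints. We call a potential $\phi(x,y)$ *connected* if it vanishes almost everywhere on $(A\times B^c)\cup(A^c\times B)$ only when $A$ and $B$ are both null or both of full measure.

**Theorem 12** *If a connected potential $\phi(x,y)$ vanishes on a set of positive measure, then $\mathrm{INFER}(\{\phi\})$ is #P-hard. This holds for models of bounded degree in which no variable occurs in both argument positions.*

Section 9 contains the proof. For example, take $\phi=\mathbf 1[x<y]$ with uniform priors on $[0,1]$. For such a model with $n$ variables, $n!\,Z(M)$ counts the linear extensions of a poset of height two. Thus, Theorem 12 recovers the #P-hardness of that problem (Dittmer & Pak, 2018), and it does so with bounded degree.

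## 7 Related Work

(Choi et al., 2010) introduces RCMs, the closure conditions and the question studied here. The pairwise form of Gaussian marginals is classical. It is known as the star–mesh transformation in physics, and it follows from the Dutch identity in psychometrics (Holland, 1990). For a variable with only three neighbors, non-Gaussian solutions exist in the form of star–triangle relations (Bazhanov & Sergeev, 2012). Theorem 4 uses closure for all numbers of neighbors.

Dichotomies on finite domains include those of (Dyer & Greenhill, 2000; Bulatov & Grohe, 2005; Bulatov, 2013; Cai et al., 2016; Cai & Chen, 2017). (Govorov et al., 2020) treats bounded degree, and (Liu & Meng, 2026) treats planar graphs. These results allow zeros, and some allow signs, but all of them require a finite domain. On a finite domain, Theorem 1 reduces to the known classification of positive potentials.

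On continuous domains, hardness is known for particular problems. Examples are volumes (Dyer & Frieze, 1988), linear extensions (Brightwell & Winkler, 1991; Dittmer & Pak, 2018), conditional linear Gaussian networks (Lerner & Parr, 2001), and constrained continuous Markov networks (Broecheler & Getoor, 2010). They do not classify sets of potentials. Lower bounds for discrete lifted inference appear in (Van den Broeck & Davis, 2012; Beame et al., 2015).

Our proof adapts several known ideas. The parity twist is from (Cai et al., 1992). (Curticapean, 2024) uses differences of twisted graphs to isolate terms in #P-hardness proofs, with the twist on the target side of a homomorphism count. Here, the twist is in the model itself. Stretching edges into paths is standard in the finite dichotomies. The doubling in Lemma 8 is a use of reflection positivity (Freedman et al., 2007). The game argument in Theorem 9 follows (Dawar & Richerby, 2007).

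## 8 Conclusion and Future Work

This paper classifies exact inference for all regular languages. Closure under elimination, invariance under counting logic, and (under a standard assumption) tractability all single out the Gaussian languages.

The classification has three limits. First, it assumes bounded, positive, locally Lipschitz potentials. Theorems 5 and 12 reach further, but they do not classify all languages with zeros. Second, the hardness concerns high precision, and it does not exclude efficient approximation. Third, the relational structure is part of the input. A particular fully symmetric RCM may be tractable in the domain size even when its language is hard. Identifying those models is a natural next problem.

## 9 Appendix

We use two classical facts.

- **Blaschke's condition.** A bounded holomorphic function on $\operatorname{Re}\zeta>0$ that vanishes at all positive integers is zero.
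- **Marcinkiewicz's theorem (1939).** A probability law whose characteristic function is the exponential of a polynomial is normal, possibly degenerate.

**Proof of Lemma 3** Write $U=\sum_jc_j\log(f_j/g_j)$ with $f_j,g_j$ parallel and $c_j>0$. For $\sigma\in\{0,1\}^{k+1}$ and non-negative exponents $\alpha_j,\beta_j,m_{ij}$, put

$$I_\sigma=\int w\prod_j\Big(f_j^{\alpha_j}g_j^{\beta_j}\prod_{i=1}^{k+1}\big(f_j^{\sigma_i}g_j^{1-\sigma_i}\big)^{m_{ij}}\Big)\,d\mu.$$

Suppose first that the exponents are integers. The $I_\sigma$ are then values of a single marginal, in which each factor contains the eliminated variable and has its own other variables. The bit $\sigma_i$ selects the values of the $i$th of $k+1$ disjoint groups of these variables. A function of at most $k$ variables misses some group. Thus, $k$-closure gives

$$\prod_{|\sigma|\text{ even}}I_\sigma=\prod_{|\sigma|\text{ odd}}I_\sigma. \tag{6}$$

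Slices take values in $(0,1]$. So, in each exponent, both sides are bounded and holomorphic on the right half-plane and continuous on its closure. Applying Blaschke's condition to one exponent at a time extends (6) to all non-negative real exponents.

Put $W=\sum_jc_j\log g_j$, so that $W\le0$ and $W+U\le0$. Fix $s>0$, and let

$$L(t)=\log\int w\,e^{sW+tU}d\mu\qquad(0\le t\le s).$$

For $t,\tau\ge0$ with $t+(k+1)\tau\le s$, choose

$$m_{ij}=\tau c_j,\qquad \alpha_j=tc_j,\qquad \beta_j=(s-t-(k+1)\tau)\,c_j.$$

Then $\log I_\sigma=L(t+|\sigma|\tau)$. Thus, (6) says that all $(k+1)$st finite differences of $L$ vanish. Since $L$ is smooth on $(0,s)$, it is a polynomial there.

Consider the probability measure proportional to $w\,e^{s(W+U/2)}\mu$. Under it, the moment generating function of $U$ is the exponential of a polynomial near zero. By analytic continuation in a vertical strip, so is the characteristic function. By Marcinkiewicz's theorem, $U$ is normal.

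As $s\to0$, these measures converge to $\mu_w$ in total variation. A limit of normal laws is normal, possibly degenerate. ∎

**Proof of Lemma 6** Each $T_i$ is positive semidefinite, with trace $\|F\|_2^2\in(0,1]$. Let $\lambda_{i0}\ge\lambda_{i1}\ge\cdots$ be its nonzero eigenvalues, with real orthonormal eigenfunctions $e_{ij}$. By irreducibility and the Perron–Frobenius theorem for integral operators, $\lambda_{i0}$ is simple, and $e_i:=e_{i0}$ can be taken positive almost everywhere.

The singular value decomposition gives $e_{ij}(x)=\lambda_{ij}^{-1/2}\int F(x,y)v(y)\,d\mu^{d-1}(y)$ for some $v$ with $\|v\|_2=1$. Hence $\|e_{ij}\|_\infty\le\lambda_{ij}^{-1/2}$. It also shows that projecting the $i$th argument onto the closed span of the $e_{ij}$ leaves $F$ unchanged.

For $\mathbf j=(j_1,\dots,j_d)$, put $e_{\mathbf j}=\bigotimes_ie_{ij_i}$ and $\lambda_{\mathbf j}=\prod_i\lambda_{ij_i}$. Then $F=\sum c_{\mathbf j}e_{\mathbf j}$ in $L^2$, where $|c_{\mathbf j}|\le1$, $c_{\mathbf 0}>0$ and $\sum\lambda_{\mathbf j}\le1$. Extend $F_t$ to all real $t\ge0$ by

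$$F_t=\sum_{\mathbf j}c_{\mathbf j}\,\lambda_{\mathbf j}^t\,e_{\mathbf j}.$$

For $t\ge2$, this series converges absolutely in $L^\infty$. With $\lambda=\lambda_{\mathbf 0}$, we get $\lambda^{-t}F_t=c_{\mathbf 0}e_{\mathbf 0}+O(\theta^t)$ for some $\theta<1$. This proves the first estimate.

Next, multiply out the series and group the terms by the product $r$ of four eigenvalues $\lambda_{\mathbf j}$:

$$\Gamma_0[F_t]-\Gamma_1[F_t]=\sum_rr^tD_r\quad(t\ge2),\qquad \sum_rr^2\|D_r\|_\infty\le2.$$

Only finitely many quadruples have a product above any given positive number. So each $D_r$ is a finite sum of products of bounded one-variable functions, and the values $r$ accumulate only at zero.

If some $D_r$ is nonzero, let $\rho$ be the largest such $r$, and put $D=D_\rho$. The second estimate follows, after increasing $\theta<1$ if necessary. The function $D$ is odd under each swap, because it is a limit of such functions.

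Suppose instead that all $D_r$ vanish. Then $\Gamma_0[F_t]=\Gamma_1[F_t]$ almost everywhere, for each real $t\ge2$. Put

$$B_m=\sum_{\mathbf j}c_{\mathbf j}\,\lambda_{\mathbf j}^2\,\frac{(-\log\lambda_{\mathbf j})^m}{m!}\,e_{\mathbf j}.$$

Since $e^{-2a}(2a)^m/m!\le1$ for $a\ge0$, we have $\|B_m\|_2\le2^{-m}$. Thus, for almost every $y$, the power series $\sum_m(2-t)^mB_m(y)$ converges for all $|t-2|<2$. For each such real $t$, its sum is a version of $F_t$.

Use these versions. At almost every $(u_1,u_2,u_3,z)$, the function $t\mapsto\Gamma_0[F_t]-\Gamma_1[F_t]$ is analytic on $(0,4)$ and vanishes at all rationals in $(2,4)$. So it vanishes on $(0,4)$.

As $t\to0$, we have $F_t\to F$ in $L^2$, and hence almost everywhere along a subsequence. Therefore $\Gamma_0[F]=\Gamma_1[F]$ almost everywhere. This contradicts the three-way interaction. ∎

**Proof of Lemma 8** Use real orthonormal bases of the spaces $\mathcal H_i$. Choose a real $\zeta\in\mathcal H_4$ whose contraction with $K$ is nonzero. For $x$ in the complexification of $\mathcal H_3$, let $A(x)$ be the matrix from $\mathcal H_1$ to $\mathcal H_2$ obtained by contracting $K$ with $x$ and $\zeta$. It is linear in $x$.

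For $m\ge1$, let $\mathcal A_m$ be the complex span of all products of $m$ matrices of the form $A(x)^\top A(x')$. These spaces are closed under conjugate transposition. Also, $\mathcal A_m\mathcal A_{m'}\subseteq\mathcal A_{m+m'}$ and $\mathcal A_1\ne0$.

*A product that depends on $x$ through one scalar.* Choose a nonzero matrix of least rank in $\bigcup_m\mathcal A_m$. Multiplying it by its conjugate transpose gives a positive semidefinite matrix $P$ of the same rank. Fix $m$ with $P\in\mathcal A_m$, and let $L$ be the range of $P$.

Expand the middle factor of $P^3\ne0$ into products. This gives a vector $x_0$ and a product $Y$ of $2m-1$ matrices $A(\cdot)$ and $A(\cdot)^\top$ such that

$$Q(x)=P\,A(x)^\top Y\,P\in\mathcal A_{3m}$$

is nonzero at $x_0$. Every $Q(x)$ maps into $L$ and vanishes on $L^\perp$. By minimality of the rank, it is either zero or invertible on $L$.

Given $x$, let $\alpha$ be an eigenvalue of $Q(x_0)^{-1}Q(x)$ on $L$. Then $Q(x-\alpha x_0)$ is singular on $L$, and hence zero. Thus,

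$$Q(x)=\alpha(x)\,Q(x_0) \tag{7}$$

for a nonzero linear form $\alpha$. Let $\xi\in L$ be a unit eigenvector of $Q(x_0)$. Its eigenvalue $\beta$ is nonzero.

*The frame.* A *segment* is a path of $6m$ nodes whose edges have colors $2,1,2,\dots,2$. It has an open leg of color 1 at each end, and open legs of colors 3 and 4 at every node. Its node number $2m+1$ is *marked*.

By (7), there is a complex tensor $\tau$, on the unmarked legs of color 3 and all legs of color 4, whose contraction with the segment is $Q(x_0)\otimes\alpha$. Since $K$ is real, contraction with $\bar\tau$ gives the complex conjugate.

For each vertex of $G$, concatenate one segment for each incident edge. For each edge of $G$, join the color-3 legs of the marked nodes of its two segments. The resulting open network defines a real tensor $\mathcal T$.

Let $H$ consist of two copies of this network, with every open leg joined to its own copy. Then $H$ is a frame with $n=24ml$ nodes, and

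$$\mathrm{val}(H)=\|\mathcal T\|^2.$$

Contracting the paths in one copy exhibits $G$ as a minor of the graph of wires.

*The lower bound.* Contract $\mathcal T$ with the following test tensor. On paths from the left side of $G$, use $\tau$ on each segment and $\bar\xi,\xi$ at the two ends. On paths from the right side, use the complex conjugates.

Each left segment contributes $\beta$, each right segment contributes $\bar\beta$, and each edge of $G$ contributes $\|\alpha\|^2$. The test tensor has norm $\|\tau\|^{2l}$. By the Cauchy–Schwarz inequality,

$$\mathrm{val}(H)\ge\big(|\beta|\,\|\alpha\|/\|\tau\|\big)^{4l}=c_0^n$$

for a constant $c_0>0$.

*The relations.* Every node requires its bits of colors 1 and 2 to be equal. The two copies of the path of a vertex $a$ form a cycle, which therefore carries a single bit $s_a$. The remaining requirements concern the bit of color 3:

- An unmarked node requires it to be 0.
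- A marked node on the left requires it to equal $s_a$.
- A marked node on the right forbids it and $s_a$ from both being 1.

The satisfying assignments correspond bijectively to the independent sets $\{a:s_a=1\}$. ∎

**Proof of Theorem 12** Consider the marginals

$$F^{(d)}(y_1,\dots,y_d)=\int\prod_{j=1}^d\phi(x,y_j)\,d\mu(x)\qquad(d\ge3).$$

By Theorem 5, it suffices to show that all of them are irreducible and that one has a three-way interaction.

Put $\kappa(x,x')=\int\phi(x,y)\phi(x',y)\,d\mu(y)$. The Gram kernel of $F^{(d)}$ is

$$\iint\phi(x,y)\,\phi(x',y')\,\kappa(x,x')^{d-1}\,d\mu(x)\,d\mu(x').$$

Suppose that it vanishes almost everywhere on $B\times B^c$. Let $f=\int_B\phi(\cdot,y)\,d\mu(y)$, $g=\int_{B^c}\phi(\cdot,y)\,d\mu(y)$ and $h=\min(f,g)$. Then $f(x)g(x')\kappa(x,x')=0$ almost everywhere, so

$$0=\iint h(x)h(x')\kappa(x,x')=\int\Big(\int h(x)\phi(x,y)\,d\mu(x)\Big)^2d\mu(y).$$

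Hence $\int h(f+g)\,d\mu=0$, and $h=0$ almost everywhere. Connectedness, with $A=\{f>0\}$, shows that $B$ is null or has full measure. Thus, $F^{(d)}$ is irreducible.

Now suppose that no $F^{(d)}$ has a three-way interaction. Let $\Sigma$ be the support of the law of $\phi(\cdot,y)$ in the separable space $L^1(\mu)$. The identity $\Gamma_0=\Gamma_1$ is a closed condition on the $d+3$ slices involved. So it holds for all tuples from $\Sigma$.

Take $f,g\in\Sigma$. Use $(f,g)$ for all three pairs, and $g$ for the other $b=d-3$ arguments. This gives

$$\int f^3g^b\cdot\Big(\int fg^{b+2}\Big)^3=\int g^{b+3}\cdot\Big(\int f^2g^{b+1}\Big)^3$$

for all integers $b\ge0$, with $g^0=1$. By Blaschke's condition, it holds for all real $b>0$.

Let $b\downarrow0$, and compare the limit with the identity at $b=0$. If $fg$ is not zero almost everywhere, we obtain $\int_{g>0}f^3=\int f^3$. By symmetry, the sets $\{f>0\}$ and $\{g>0\}$ are therefore equal or disjoint, up to null sets.

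There are only countably many disjoint non-null sets. Since $\phi$ is not zero almost everywhere, one non-null set $A$ equals $\{\phi(\cdot,y)>0\}$ on a set of values $y$ of positive measure. Let $B$ be the set of all such $y$. Then $\phi$ vanishes almost everywhere on $A\times B^c$ and on $A^c\times B$. By connectedness, $A$ and $B$ have full measure. So $\phi>0$ almost everywhere, which contradicts the hypothesis. ∎
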